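\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hm}{\mathbb H_m}
\newcommand{\X}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Sharp Threshold in the One-bit Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The one-bit Johnson-Lindenstrauss Lemma encodes $n$ points of a sphere as words of $m$ bits, so that normalized Hamming and geodesic distances agree to within $\delta$. Random hyperplanes do this with $m\ge\frac{\ln n}{\delta^2}$. We show that $m\ge(1+C\delta^{1/12})\frac{\ln n}{2\delta^2}$ bits suffice for every set, and that the constant $\frac12$ is best possible. More precisely, when $\delta\to0$ and $\delta=n^{-o(1)}$, the existence of an encoding for all $n$-point sets has a phase transition at $\frac{\ln n}{2\delta^2}$. For encodings by hyperplanes, even ones adapted to the set, the transition is at $\frac{\ln n}{\delta^2}$. The optimal encoding flips a small fraction of the bits produced by hyperplanes.
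\end{abstract}
\maketitle

\section{Introduction}

High dimensional data are often stored through short sketches that retain the distances between points. The Johnson-Lindenstrauss Lemma \cite{JL,DG} says that $O(\delta^{-2}\ln n)$ real coordinates preserve the Euclidean distances among $n$ points up to a factor $1\pm\delta$. The optimal order of magnitude is now known for all parameters, by the lower bounds of Larsen-Nelson \cite{LN} and Alon-Klartag \cite{AK} and the upper bound of Jain \cite{J}.

In the one-bit problem, a set $\X\subset\mathbb S^{N-1}$ of $n$ points is mapped to the Hamming cube $\Hm$. The map is a $\delta$-RIP if it changes no normalized distance by more than $\delta$. Bah, Kagy and Smith \cite[\S5]{BKS} bound the failure probability of $m$ random hyperplanes by $n(n-1)e^{-2\delta^2m}$; see also \cite{JLBB}. They state their theorem for orthogonal points, but the proof covers every $\X$. So a $\delta$-RIP exists when
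\begin{equation}\label{e:old}
m\ge\frac{\ln n}{\delta^2}.
\end{equation}
The abstract of \cite{BKS} announces $\frac{\ln n}{2\delta^2}$, but the argument there gives \eqref{e:old}, which is the best general bound we know of for small $\delta$. In the other direction, Yi, Caramanis and Price \cite{YCP} show that maps depending on $\X$ need $\Omega\big(\frac{\ln n}{\delta^2\ln(1/\delta)}\big)$ bits. A $\delta$-RIP is a sketch of inner products, so the counting arguments of \cite{LN,AK} give the order $\delta^{-2}\ln n$ for $\delta\ge n^{-0.49}$. They do not identify the constant.

We determine the constant. Let $m^*(n,\delta)$ be the least $m$ such that every $n$-point subset of every sphere has a $\delta$-RIP into $\Hm$. Our main result is
\[
m^*(n,\delta)=(1+o(1))\frac{\ln n}{2\delta^2}\qquad\text{as }\delta\to0\text{ with }\delta=n^{-o(1)}.
\]
The upper bound is uniform in $n\ge2$. For orthogonal points it is, to leading order, the Gilbert-Varshamov bound for binary codes. Our hard sets are far from orthogonal, and the lower bound says nothing about the tightness of that bound for codes. We also do not determine the constant for fixed $\delta$, or for $\delta$ polynomially small in $n$.

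Definitions and tools are collected in \S\ref{s:back}, and the upper bound is proved in \S\ref{s:upper}. In \S\ref{s:hyp} we show that no choice of hyperplanes improves the constant in \eqref{e:old}. In \S\ref{s:rigid} we build small sets on which every $\delta$-RIP is close to a hyperplane map. These give the lower bound for all maps in \S\ref{s:lower}.

\section{Background}\label{s:back}

We write $C,c$ for positive absolute constants, $t_\pm=\max(\pm t,0)$, $\hat x=x/|x|$ and $\sgn0=1$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\subsection*{Hamming Cube and Geodesic Distance}
We identify $\Hm$ with the set of unit vectors $\{\pm m^{-1/2}\}^m$. The normalized Hamming distance is then $(1-\ip uv)/2$. The normalized geodesic distance $\frac1\pi\arccos(x\cdot y)$ equals $(1-K(x,y))/2$, where, for $\theta$ uniform on the sphere,
\[
K(x,y)=\tfrac2\pi\arcsin(x\cdot y)=\E\,\sgn(x\cdot\theta)\sgn(y\cdot\theta).
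\]

\subsection*{The Restricted Isometry Property}
Throughout, $\eps=2\delta$. Thus $f:\X\to\Hm$ is a $\delta$-RIP exactly when
\[
|\ip{f(x)}{f(y)}-K(x,y)|\le\eps\qquad(x,y\in\X).
\]

\subsection*{Hyperplane Maps}
A matrix $\Theta$ with unit rows $\theta_1,\dots,\theta_m$ defines the hyperplane map $S(x)=m^{-1/2}\sgn(\Theta x)$.

\subsection*{Concentration}
We use the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms \cite{BLM}. Let $\gamma$ be standard Gaussian measure. If $\phi$ is $A$-Lipschitz, then $\E e^{t(\phi-\E\phi)}\le e^{t^2A^2/2}$ under $\gamma$. Hence $\operatorname{Var}\phi\le A^2$ and $\gamma\{\phi\ge\E\phi+t\}\le e^{-t^2/2A^2}$ for $t>0$. By the variational formula for entropy, every probability density $w$ with respect to $\gamma$ satisfies
\begin{equation}\label{e:ent}
|\E w\phi-\E\phi|\le A\sqrt{2\,\E w\ln w}.
\end{equation}

\subsection*{The Sudakov-Fernique Inequality}
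If centered Gaussian vectors satisfy $\E(G_i-G_j)^2\le\E(G'_i-G'_j)^2$ for all $i,j$, then $\E\max G_i\le\E\max G'_i$; see \cite{BLM}.

\subsection*{The G\"artner-Ellis Theorem}
Suppose that $v\to\infty$ and $\ln\E e^{tY_v}=(t^2/2+o(1))v$ for each fixed real $t$. Then $\mathbb P(Y_v\ge xv)=e^{-(x^2/2+o(1))v}$ for each fixed $x>0$; see \cite[\S2.3]{DZ}.

\section{A Restricted Isometry with Half as Many Bits}\label{s:upper}

The bound \eqref{e:old} pays for $n^2$ pairs. We let each point correct its own word, which involves only $n$ constraints.

\begin{theorem}\label{t:upper}
There is an absolute constant $C_0$ such that for $n\ge2$ and $0<\delta<1$, every set $\X\subset\mathbb S^{N-1}$ of $n$ points has a $\delta$-RIP into $\Hm$ whenever
\[
m\ge(1+C_0\delta^{1/12})\frac{\ln n}{2\delta^2}.
\]
\end{theorem}

Put $s_x(\theta)=\sgn(x\cdot\theta)$. Let $P$ denote expectation over uniform $\theta$, so that $K(x,y)=P(s_xs_y)$. Let $P_m$ denote the average over independent samples $\theta_1,\dots,\theta_m$. We use only that the $s_x$ take the values $\pm1$, so the theorem holds for every convex combination of cut metrics. Set
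\[
\sigma=\sqrt{2\ln n/m},\qquad\kappa=\sigma^{1/12},\qquad\mathcal F=\operatorname{conv}\{\pm s_y:y\in\X\}.
\]
Until the last paragraph of this section, $\sigma$ is below a small absolute constant and $n$ is at least a large absolute constant $n_0$. Any $n$ standard Gaussian variables then satisfy
\begin{equation}\label{e:max}
\E\max_i|g_i|\le\sqrt{2\ln n}.
\end{equation}
Indeed, the left side is at most $t+n\E(|g_1|-t)_+\le t+nt^{-2}e^{-t^2/2}$, and we take $t=\sqrt{2\ln n}-1/\sqrt{2\ln n}$.

The first lemma is Lindeberg's replacement method applied to a smoothed maximum, as in \cite{Ch}.

\begin{lemma}\label{l:lind}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ centered vectors in $[-2,2]^J$, where $2\le J\le e^m$. Let $G$ be centered Gaussian with the covariance of $\xi_1$. Then
\[
\E\max_i\frac1m\sum_j\xi_j(i)\le m^{-1/2}\,\E\max_iG(i)+C\Big(\frac{\ln J}m\Big)^{2/3}.
\]
\end{lemma}

\begin{proof}
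Let $0<t\le1$, let $(\pi_i)$ be a probability vector, and let $\xi$ be either $\xi_1$ or $G$. Put $U=\sum\pi_ie^{t\xi(i)}-1$. By convexity and one dimensional estimates,
\[
\|U\|_6\le Ct,\qquad\|(1+U)^{-1}\|_2\le C,\qquad\Big\|U-t\sum\pi_i\xi(i)\Big\|_2\le Ct^2.
\]
Since $|\ln(1+U)-U+U^2/2|\le|U|^3(1+(1+U)^{-1})$, we obtain
\[
\E\ln\sum_i\pi_ie^{t\xi(i)}=\frac{t^2}2\,\E\Big[\sum_i\pi_i\xi(i)^2-\Big(\sum_i\pi_i\xi(i)\Big)^2\Big]+O(t^3).
\]
The main term depends only on the covariance. In $\Psi=\ln\sum_i\exp(t\sum_j\xi_j(i))$, replace the $\xi_j$ one at a time by independent copies of $G$. Conditioning on the other vectors shows that each step changes $\E\Psi$ by $O(t^3)$. Also $\Psi/t$ exceeds $\max_i\sum_j\xi_j(i)$ by an amount in $[0,(\ln J)/t]$. The error in the lemma is thus at most $Ct^2+(\ln J)/(mt)$. Take $t=((\ln J)/m)^{1/3}$.
\end{proof}

The factor two is gained in the next lemma. Only nearly nonnegative products $s_x\phi$ matter in it, and these are close to $|\phi|$, which does not depend on $x$.

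\begin{lemma}\label{l:key}
There is a choice of $\theta_1,\dots,\theta_m$ such that
\[
(P-P_m)(s_x\phi)-\kappa P_m(s_x\phi)_-\le(1+C\kappa)\sigma\qquad(x\in\X,\ \phi\in\mathcal F).
\]
\end{lemma}

\begin{proof}
Take an even integer $T\in[\kappa^{-4},\kappa^{-4}+2]$. Let $\mathcal F_T$ consist of the averages of $T$ functions $\pm s_y$, with repetition allowed, so that $0\in\mathcal F_T$. Define
\begin{gather*}
I=\{(x,\psi)\in\X\times\mathcal F_T:P(s_x\psi)_-\le3\kappa^2\},\qquad Z_0=\max_I\,(P-P_m)(s_x\psi)\ge0,\\
Z_1=\max_{x,y}|(P-P_m)(s_xs_y)|,\qquad Z_2=\max_{\X\times\mathcal F_T}|(P-P_m)(s_x\psi)_-|.
\end{gather*}
We have $\ln|\X\times\mathcal F_T|\le CT\ln n\le C\kappa^{20}m$. Hoeffding's inequality gives $\E Z_1\le C\kappa^{12}$ and $\E Z_2\le C\kappa^{10}$.

Let $(x,\psi),(x',\psi')\in I$. The function $(s_x\psi-s_{x'}\psi')^2-(\psi-\psi')^2$ vanishes where $s_x=s_{x'}$. Elsewhere it equals $-4(s_x\psi)(s_{x'}\psi')$, which is at most $4(s_x\psi)_-+4(s_{x'}\psi')_-$. Therefore
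\[
P(s_x\psi-s_{x'}\psi')^2\le P(\psi-\psi')^2+24\kappa^2\,\mathbf 1_{x\ne x'}.
\]
So the increments of the Gaussian vector associated with $Z_0$ are dominated by those of $W(\psi)+4\kappa g_x$. Here $W$ is the linear Gaussian process with covariance $P(\psi\psi')$, and the $g_x$ are further independent standard Gaussians. Note that $W(\psi)\le\max_y|W(s_y)|$. Sudakov-Fernique, \eqref{e:max} and Lemma \ref{l:lind} give
\[
\E Z_0\le(1+4\kappa)\sigma+C\kappa^{40/3}\le(1+C\kappa)\sigma.
\]
Fix a sample on which $Z_0+\kappa Z_1+\kappa^3Z_2$ is at most its mean. On it,
\[
Z_0\le(1+C\kappa)\sigma,\qquad Z_1\le C\kappa^{11},\qquad Z_2\le C\kappa^9.
\]

Suppose that $x,\phi$ make the left side in the lemma positive. Then $P_m(s_x\phi)_-\le Z_1/\kappa\le C\kappa^{10}$. Following Maurey \cite{Pi}, let $\psi$ be the average of $T$ independent functions $\pm s_y$, each with mean $\phi$. Then
\[
\E P_m(\psi-\phi)^2\le1/T,\qquad\E\big[(P-P_m)(s_x(\psi-\phi))\big]^2\le Z_1^2/T.
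\]
By Markov's inequality, some $\psi\in\mathcal F_T$ has both $P_m|\psi-\phi|\le2\kappa^2$ and $|(P-P_m)(s_x(\psi-\phi))|\le2\kappa^2Z_1$. The first bound gives $P(s_x\psi)_-\le C\kappa^{10}+2\kappa^2+Z_2\le3\kappa^2$, so $(x,\psi)\in I$. The second then gives $(P-P_m)(s_x\phi)\le Z_0+C\kappa\sigma$.
\end{proof}

We convert this inequality into bit flips. The use of the minimax theorem over a convex hull is borrowed from work on terminal embeddings \cite{MMMR,NN}.

\begin{lemma}\label{l:flip}
There is $f:\X\to\Hm$ with $|\ip{f(x)}{f(y)}-K(x,y)|\le(1+C\kappa)\sigma$ for all $x,y\in\X$.
\end{lemma}

\begin{proof}
Let $\sigma'$ be the right side in Lemma \ref{l:key}, and fix $x$. The function
\[
(p,\phi)\mapsto P(s_x\phi)-P_m((1-p)s_x\phi)
\]
on $[0,\kappa]^m\times\mathcal F$ is affine in each variable. Its minimum over $p$ is the left side in Lemma \ref{l:key}. By the minimax theorem, a single $p_x\in[0,\kappa]^m$ satisfies
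\begin{equation}\label{e:row}
|K(x,y)-P_m((1-p_x)s_xs_y)|\le\sigma'\qquad(y\in\X).
\end{equation}
Taking $y=x$ shows that $P_mp_x\le\sigma'$.

Obtain $f(x)$ from $S(x)$ by flipping bit $j$ with probability $p_x(j)/4$, independently for all $x$ and $j$. For $x\ne y$, the mean of $\ip{f(x)}{f(y)}$ is $P_m((1-\frac{p_x}2)(1-\frac{p_y}2)s_xs_y)$. We have
\[
\Big(1-\frac{p_x}2\Big)\Big(1-\frac{p_y}2\Big)=\frac{1-p_x}2+\frac{1-p_y}2+\frac{p_xp_y}4.
\]
By \eqref{e:row} for $x$ and for $y$, the mean is within $\sigma'+\kappa\sigma'/4$ of $K(x,y)$. The $m$ terms of the inner product are independent and bounded by $1/m$. Their total variance is at most $P_m(p_x+p_y)/m\le2\sigma'/m$. By Bernstein's inequality and a union bound, with positive probability every inner product is within
\[
C\Big(\sqrt{\frac{\sigma'\ln n}m}+\frac{\ln n}m\Big)\le C\sigma^{3/2}
\]
of its mean.
\end{proof}

\noindent\textbf{Solving for $m$.}
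If $C_0\delta^{1/12}\ge1$, Theorem \ref{t:upper} follows from \eqref{e:old}. Otherwise $\delta<C_0^{-12}$ is as small as we wish. If $n<n_0$, round the law of $(s_x(\theta))_{x\in\X}$ to a law whose at most $2^n$ probabilities are multiples of $1/m$. This gives a map into $\Hm$ with error at most $2^{n_0}/m\le\delta$. If $n\ge n_0$, we have $\sigma\le2\delta(1-C_0\delta^{1/12}/4)$ and $\kappa\le2\delta^{1/12}$. For large $C_0$, the error in Lemma \ref{l:flip} is at most $2\delta=\eps$. This proves Theorem \ref{t:upper}.\qed

\section{A Phase Transition for Hyperplane Maps}\label{s:hyp}

We show next that the flips cannot be avoided. From now on $0<\eta<\frac12$ is fixed, and $(n,\delta)$ runs through a sequence with
\begin{equation}\label{e:regime}
\delta\to0,\qquad\ln(1/\delta)=o(\ln n).
\end{equation}
All statements are meant sufficiently far along this sequence.

\begin{theorem}\label{t:hyp}
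Under \eqref{e:regime}, there is an $n$-point subset of a sphere on which no hyperplane map with $m\le(1-\eta)\frac{\ln n}{\delta^2}$ is a $\delta$-RIP.
\end{theorem}

Repeating all coordinates equally often preserves a $\delta$-RIP. So, here and in Theorem \ref{t:main}, we may assume that $m$ exceeds half of its stated upper bound. In both cases
\begin{equation}\label{e:m}
\tfrac12\ln n\le m\eps^2\le4\ln n.
\end{equation}
Our estimates are uniform over such $m$ and over all $\Theta$. Set
\[
\ell=\ln\frac1\eps,\quad k=2^r\in[\eps^{-4},2\eps^{-4}),\quad d_0=\lceil\eps\ln n\rceil,\quad d=kd_0,\quad\eps_1=\eps+3\eps^{3/2},
\]
with $r$ an integer. Then $m$, $d$ and $1/\eps$ are all $n^{o(1)}$. In expectations, $a,y,\zeta,g$ denote independent standard Gaussian vectors in $\R^d$. Since $d\ge\eps^{-3}\ln n$,
\begin{equation}\label{e:orth}
\mathbb P(|\hat a\cdot\hat y|>3\eps^{3/2})\le2e^{-9d\eps^3/2}\le n^{-4}.
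\end{equation}
Outside this event, any $\delta$-RIP has $|\ip{f(\hat a)}{f(\hat y)}|\le\eps_1$.

Let $\Theta$ be $m\times d$ with unit rows. Let $\Pi$ be the orthogonal projection onto the span of its left singular vectors with singular value above $\ell$. Its rank is at most $m/\ell^2$. Call $\Theta$ \emph{spread} if $\E|\Pi S(y)|^2\le\ell^{-1/4}$. We verify this property by the tensor power argument of Welch and Alon \cite{W,Al}.

\begin{lemma}\label{l:alon}
Let $u_1,\dots,u_M\in\Hm$, where $M\ge\sqrt n$, satisfy $|\ip{u_i}{u_j}|\le2\eps$ for $i\ne j$. Then $\frac1M\sum|\Pi u_i|^2\le C\ell^{-1/2}$.
\end{lemma}

\begin{proof}
Let $q=\lfloor\ln n/(4\ell)\rfloor$, which tends to infinity, and let $A=\frac1M\sum u_i^{\otimes q}(u_i^{\otimes q})^{\mathsf T}$. Then $\|A\|_F^2\le1/M+(2\eps)^{2q}\le2(2\eps)^{2q}$. Let $\nu$ be the rank of $\Pi$. The symmetric $q$-th power of the range of $\Pi$ has dimension $\binom{\nu+q-1}q\le(e+e\nu/q)^q$. Taking the trace of $A$ on this subspace, Jensen and Cauchy-Schwarz give
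\[
\Big(\frac1M\sum|\Pi u_i|^2\Big)^q\le\frac1M\sum|\Pi u_i|^{2q}\le(e+e\nu/q)^{q/2}\sqrt2\,(2\eps)^q.
\]
Finally $\nu/q\le C/(\eps^2\ell)$ by \eqref{e:m}.
\end{proof}

The next proof uses the Gaussian covariance formula in the manner of \cite{NV}.

\begin{lemma}\label{l:mgf}
Let $Z:\R^d\to\R$ be smooth, with $\E Z=0$, $|\nabla Z|\le A$ and $\|\nabla^2Z\|\le B$. Then $|\ln\E e^Z-\frac12\E Z^2|\le A^2B$.
\end{lemma}

\begin{proof}
The covariance formula says that $\E Z\phi(Z)=\E\phi'(Z)\Gamma$ for linear or exponential $\phi$, where
\[
\Gamma(y)=\int_0^1\E_\zeta\ip{\nabla Z(y)}{\nabla Z(\rho y+\sqrt{1-\rho^2}\,\zeta)}\,d\rho.
\]
Thus $\E\Gamma=\E Z^2$. Also $|\Gamma|\le A^2$, and $\Gamma$ is $2AB$-Lipschitz. For $0\le t\le1$ put $\lambda(t)=\ln\E e^{tZ}\ge0$ and $w_t=e^{tZ-\lambda(t)}$. Then $\lambda'(t)=t\,\E w_t\Gamma$, and $\E w_t\ln w_t=t\lambda'(t)-\lambda(t)\le t^2A^2$. By \eqref{e:ent}, $|\lambda'(t)-t\,\E Z^2|\le2\sqrt2\,t^2A^2B$. Integrate over $[0,1]$.
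\end{proof}

We now smooth $S$. Let $Q$ be the orthogonal projection of $\R^d$ whose kernel is spanned by the right singular vectors with singular value above $\ell$. Thus $\Theta Q=(I-\Pi)\Theta$. Put
\[
R=\sqrt{1-\ell^{-2}}\,Q,\qquad\mathcal N\phi(y)=\E_\zeta\,\phi\big(Ry+(I-R^2)^{1/2}\zeta\big),\qquad H=\mathcal NS.
\]
The averaging operator $\mathcal N$ preserves $\gamma$ and is self-adjoint on $L^2(\gamma)$. Explicitly, $H(y)=m^{-1/2}h(\Theta'y)$. Here $h=2\Phi-1$ acts on each coordinate, $\Phi$ is the normal distribution function, and $\Theta'$ has rows $R\theta_j/\sqrt{1-|R\theta_j|^2}$. We have $\|\Theta'\|\le\ell^2$ and $|h|,|h'|,|h''|\le1$. Hence
\begin{equation}\label{e:H}
H\text{ is odd and }\ell^2m^{-1/2}\text{-Lipschitz},\qquad|H|\le1,\qquad\|\nabla_y^2\ip{H(a)}{H(y)}\|\le\ell^4/m.
\end{equation}

\begin{lemma}\label{l:w}
Fix $0<\beta<2$. If $\Theta$ is spread, there is $w:\R^d\times\R^d\to[0,n^{\beta+o(1)}]$ such that $\E_yw(a,y)\in\{0,1\}$ for all $a$, $\E_aw(a,y)\le n^{o(1)}$ for all $y$, and
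\[
\E\,w(a,y)\ip{H(a)}{H(y)}\ge(1-o(1))\sqrt{2\beta\ln n/m}.
\]
\end{lemma}

\begin{proof}
The projection of $S$ onto the linear functions in $L^2(\gamma)$ is $\sqrt{2/(\pi m)}\,\Theta y$. Since $\Theta$ is spread, Bessel's inequality gives $\|\Pi\Theta\|_F^2=o(m)$. So the numbers $|R\theta_j|^2\le1$ have average $1-o(1)$, and
\[
\E|H|^2=\frac1m\sum_j\frac2\pi\arcsin\big(|R\theta_j|^2\big)=1-o(1).
\]
Let $\Sigma=\E HH^{\mathsf T}$ and $\tau(a)=\sqrt m\,|\Sigma^{1/2}H(a)|$. By \eqref{e:H}, $\|\Sigma\|\le\ell^4/m$, so $\tau$ is $\ell^4m^{-1/2}$-Lipschitz. Also
\[
\E\tau^2=m\tr\Sigma^2\ge(\tr\Sigma)^2=1-o(1).
\]
Concentration shows that $\bar\tau=\E\tau\ge1-o(1)$, and that $\mathcal G=\{a:|\tau(a)-\bar\tau|\le\sqrt\eps\}$ has measure at least $1-n^{-3}$.

For $a\in\mathcal G$ let $Y(y)=\sqrt{m\ln n}\,\ip{H(a)}{H(y)}/\bar\tau$. It is centered, with variance $(1+o(1))\ln n$. By \eqref{e:H}, its gradient is at most $2\ell^2\sqrt{\ln n}$ and its Hessian is at most $C\ell^4\eps$. Lemma \ref{l:mgf} gives $\ln\E e^{tY}=(t^2/2+o(1))\ln n$ for each fixed $t$. By G\"artner-Ellis,
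\[
\gamma\big\{y:\ip{H(a)}{H(y)}\ge\bar\tau\sqrt{2\beta\ln n/m}\big\}=n^{-\beta+o(1)}.
\]
This is uniform, since it holds along every sequence of choices of $m$, $\Theta$ and $a$.

Let $E$ be the set of $(a,y)\in\mathcal G\times\mathcal G$ satisfying the inequality in braces. It is symmetric, and each section $E_a$ with $a\in\mathcal G$ has measure $n^{-\beta+o(1)}$. Take $w=1/\gamma(E_a)$ on $E$, and $w=0$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:hyp}]
Let $M=\lceil n^{1-\eta/4}\rceil$. A \emph{batch} consists of independent standard Gaussian vectors $a_1,\dots,a_M,y_1,\dots,y_M$. Fix $\Theta$. We claim that with probability $1-o(1)$, two members $x,x'$ of a batch have $|\ip{S(x)}{S(x')}|>\eps_1$.

If $\Theta$ is not spread, this follows from Hoeffding's inequality and Lemma \ref{l:alon}. If it is spread, take $w$ from Lemma \ref{l:w} with $\beta=2-\eta$, and obtain $p$ by applying $\mathcal N$ to $w$ in both variables. Then $0\le p\le n^{\beta+o(1)}$ and $\E p\le1$, and the integral of $p$ in either variable is at most $n^{o(1)}$. By self-adjointness,
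\[
\E\,p(a,y)\ip{S(a)}{S(y)}\ge(1-o(1))\,\eps\sqrt{\frac{1-\eta/2}{1-\eta}}\ge(1+\eta/5)\eps.
\]
So $p'=p\cdot\mathbf 1\{\ip{S(a)}{S(y)}>\eps_1\}$ has mean at least $\eta\eps/6$. The variance of $M^{-2}\sum_{i,j}p'(a_i,y_j)$ is at most $n^{\beta+o(1)}M^{-2}+n^{o(1)}M^{-1}=o(\eps^2)$. Chebyshev's inequality proves the claim.

With probability at least $1-CMm\sqrt d\,n^{-2}=1-o(1)$, we also have $|\theta_j\cdot\hat x|>n^{-2}$ for all $j$ and all $x$ in the batch. Draw $\lceil n^{\eta/8}\rceil$ independent batches. Over all $m$ in question, there are $\exp(n^{o(1)})$ matrices with rows in a fixed $n^{-2}$-net of $\mathbb S^{d-1}$ of size at most $(3n^2)^d$. With high probability each such matrix has a batch with both properties, and no pair of points is exceptional in \eqref{e:orth}.

An arbitrary $\Theta$ gives the same signs as its approximation from the net on the batch belonging to that approximation. Hence it is not a $\delta$-RIP on the normalized points. There are fewer than $n$ of these, and we add arbitrary points to reach $n$.
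\end{proof}

\section{A Finite Set That Forces Hyperplanes}\label{s:rigid}

A net of $\mathbb S^{d-1}$ has far more than $n$ points. Nevertheless, $n^{o(1)}$ auxiliary points force a $\delta$-RIP to act like a hyperplane map at a random point.

Split $\R^d$ into $k$ orthogonal subspaces $V_i$ of dimension $d_0$, indexed by $i\in\{0,1\}^r$. Write $g^{(i)}$ for the component of $g$ in $V_i$. For $b\in\{0,1\}^r$ define the orthogonal map $D_bg=\sum_i(-1)^{b\cdot i}g^{(i)}$. We ignore null sets of $g$.

\begin{theorem}\label{t:rigid}
Under \eqref{e:regime}, there are subsets $\X_0$ and $\X(g)$, $g\in\R^d$, of one sphere, each of size $n^{o(1)}$, with the following properties. The set $\X(g)$ contains every $D_b\hat g$. Call $f_0:\X_0\to\Hm$ \emph{extendable} if, with probability at least $1-\eps$ over $g$, it extends to a $\delta$-RIP $f$ on $\X_0\cup\X(g)$. For each extendable $f_0$ there are a hyperplane map $S$ on $\R^d$ and a function $\mathcal E:\R^d\to[0,4]$, with $\E\,\mathcal E(g)\le\eps^{1/10}$, such that all these extensions satisfy
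\[
\frac1k\sum_b|f(D_b\hat g)-S(D_bg)|^2\le\mathcal E(g).
\]
\end{theorem}

Let $\rho=\eps^{1/4}$ and $T=\lceil1/\eps\rceil$. Let $z_1,\dots,z_T$ be orthonormal and orthogonal to $\R^d$. The \emph{satellites} of a nonzero $x\in\R^d$ are the $2T$ unit vectors $x_t^\pm=\pm\rho\hat x+\sqrt{1-\rho^2}\,z_t$.

Choose a symmetric $\eps$-net of the unit sphere of each $V_i$, of size at most $2(3/\eps)^{d_0}=n^{o(1)}$. Let $\X_0$ consist of the satellites of all net points.

To define $\X(g)$, run the fast Walsh-Hadamard transform on the array $(g^{(i)})_i$. That is, at step $l=1,\dots,r$, pair the entries whose indices differ only in bit $l$, and replace each pair $(v,v')$ by $(\frac{v+v'}{\sqrt2},\frac{v-v'}{\sqrt2})$. The final array is $(k^{-1/2}D_bg)_b$. Let $\X(g)$ consist of the points $D_b\hat g$ and the satellites of all entries of all $r+1$ arrays. It has $\eps^{-O(1)}$ points.

If $f$ is a $\delta$-RIP whose domain contains the satellites of $x$, put
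\[
L(x)=\frac{\sqrt{\pi/2}\,|x|}{2\rho T}\sum_t\big(f(x_t^+)-f(x_t^-)\big).
\]
The map $L$ is odd and homogeneous.

\begin{lemma}\label{l:read}
Whenever the terms are defined,
\begin{align}
\ip{L(x)}{L(x')}&=x\cdot x'+O(\sqrt\eps\,|x||x'|),\label{e:gram}\\
\ip{L(x)}{f(\hat x)}&=|x|\big(\sqrt{2/\pi}+O(\sqrt\eps)\big),\label{e:corr}\\
\Big|\sum c_iL(x_i)\Big|&\le\Big|\sum c_ix_i\Big|+C\eps^{1/4}\sum|c_i||x_i|.\label{e:lin}
\end{align}
\end{lemma}

\begin{proof}
For the first two estimates assume $|x|=|x'|=1$. Satellites of $x$ and $x'$ with different indices $t$ have inner product $\pm\rho^2x\cdot x'$. So the left side of \eqref{e:gram} is $\rho^{-2}[\arcsin(\rho^2x\cdot x')+O(\eps+1/T)]$. The left side of \eqref{e:corr} is $\sqrt{2/\pi}\,\rho^{-1}[\arcsin\rho+O(\eps)]$. For \eqref{e:lin}, expand the square and use \eqref{e:gram}.
\end{proof}

\begin{lemma}\label{l:linear}
Let $f_0$ be extendable and put $\alpha=\ell\eps^{1/4}$. There are a linear map $\Lambda:\R^d\to\R^m$ and a function $\Delta$, depending only on $f_0$, with $\|\Lambda\|_F^2\le(1+C\sqrt\eps)d$ and $\E\Delta(g)\le C\alpha\sqrt d$, such that every $\delta$-RIP extension to $\X_0\cup\X(g)$ satisfies
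\[
\Big(\frac1k\sum_b|L(D_bg)-\Lambda D_bg|^2\Big)^{1/2}\le\Delta(g).
\]
\end{lemma}

\begin{proof}
For $x\in V_i$ put $L_i(x)=|x|L(x^*)$, where $x^*$ is the net point nearest to $\hat x$. This function is odd, depends only on $f_0$, and satisfies \eqref{e:gram} on $V_i$. Let $W_j$ be the squared $L^2(\gamma)$ norm of its Hermite component of degree $j$. Average \eqref{e:gram} over standard Gaussian pairs in $V_i$ of correlation $1$, and then of correlation $\frac12$. This gives
\[
\sum_jW_j=d_0(1+O(\sqrt\eps)),\qquad\sum_j2^{-j}W_j=d_0(\tfrac12+O(\sqrt\eps)).
\]
Only odd $j$ occur, so $\sum_{j\ne1}W_j\le C\sqrt\eps\,d_0$. Let $\Lambda$ agree on each $V_i$ with the linear component of $L_i$. Its norm is as claimed, and $\Delta_0(g)^2=\sum_i|L_i(g^{(i)})-\Lambda g^{(i)}|^2$ has mean at most $C\sqrt\eps\,d$.

To each array $(v_i)$ of the transform attach the error array $(L(v_i)-\Lambda v_i)_i$, measured in the Euclidean norm. Every array has $\sum|v_i|^2=|g|^2$. By \eqref{e:lin}, the first error array has norm at most $\Delta_0(g)+C\eps^{1/4}|g|$. By \eqref{e:lin} again, each later one is within $C\eps^{1/4}|g|$ of an orthogonal image of the one before. By homogeneity, the norm of the last one is the left side in the lemma. Take $\Delta(g)=\Delta_0(g)+C(r+1)\eps^{1/4}|g|$, and recall that $r\le C\ell$.
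\end{proof}

To finish, we use the fact that a sign function having almost maximal correlation with a linear form is close to the sign of that form. The same fact underlies halfspace testing \cite{MORS}.

\begin{proof}[Proof of Theorem \ref{t:rigid}]
Write the rows of $\Lambda$ as $\sqrt{d/m}\,t_j\theta_j$, with $t_j\ge0$ and $|\theta_j|=1$. This defines $S$, and $\frac1m\sum t_j^2\le1+C\sqrt\eps$. Put $c_{bj}=t_j|\theta_j\cdot D_bg|$. Given an extension $f$, let $J$ be the set of $(b,j)$ such that $f(D_b\hat g)$ and $S(D_bg)$ differ in bit $j$. By \eqref{e:corr} and Lemma \ref{l:linear},
\begin{align*}
\frac2{km}\sum_{(b,j)\in J}c_{bj}&=\frac1{k\sqrt d}\sum_b\ip{\Lambda D_bg}{S(D_bg)-f(D_b\hat g)}\\
&\le\frac1{km}\sum_{b,j}c_{bj}-\frac{|g|}{\sqrt d}\big(\sqrt{2/\pi}-C\sqrt\eps\big)+\frac{\Delta(g)}{\sqrt d}=:U(g).
\end{align*}
The function $U$ depends only on $f_0$, and $U\ge0$ with probability at least $1-\eps$. Always $U\ge-|g|/\sqrt d$, so $\E U_-\le\sqrt\eps$ by Cauchy-Schwarz. Let $\bar t$ be the average of the $t_j$. Since $\E|g|\ge\sqrt{d-1}$,
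\[
0\le\E U_+\le\sqrt{2/\pi}\,(\bar t-1)+C\alpha.
\]
As $\bar t\le1+C\sqrt\eps$, this yields $\E U_+\le C\alpha$. It also yields $\bar t\ge1-C\alpha$, so $\frac1m\sum(t_j-1)^2\le C\alpha$. In particular at most $C\alpha m$ of the $t_j$ are below $\frac12$. Now
\[
\frac{|J|}{km}\le\frac{U_+(g)}{\sqrt\alpha}+\frac{\#\{(b,j):c_{bj}\le\sqrt\alpha\}}{km}.
\]
Each $\theta_j\cdot D_bg$ is standard normal, so the right side has mean at most $C\sqrt\alpha=o(\eps^{1/10})$. The average in the theorem equals $4|J|/(km)$. Let $\mathcal E(g)$ be four times the minimum of $1$ and this right side.
\end{proof}

\section{A Phase Transition for Arbitrary Maps}\label{s:lower}

We can now locate the threshold for all maps into the cube.

\begin{theorem}\label{t:main}
Under \eqref{e:regime}, every $n$-point subset of a sphere has a $\delta$-RIP into $\Hm$ when
\[
m\ge(1+\eta)\frac{\ln n}{2\delta^2},
\]
and some $n$-point subset of a sphere has no $\delta$-RIP into $\Hm$ for any
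\[
m\le(1-\eta)\frac{\ln n}{2\delta^2}.
\]
\end{theorem}

The first half follows from Theorem \ref{t:upper}. For the second, let $M=\lceil n^{1-\eta/4}\rceil$ and $M'=\lceil n^{1-\eta/8}\rceil$. Draw independent standard Gaussian vectors $g_1,\dots,g_M,g'_1,\dots,g'_{M'}$ and put
\[
\X=\X_0\cup\bigcup_i\X(g_i)\cup\bigcup_j\X(g'_j).
\]
This set has fewer than $n$ points and does not depend on $m$. It suffices to show that with positive probability it has no $\delta$-RIP for any $m\le(1-\eta)\frac{\ln n}{2\delta^2}$ satisfying \eqref{e:m}.

For each extendable $f_0$, fix $S$ and $\mathcal E$ as in Theorem \ref{t:rigid}, along with the associated $\Theta,\Pi,\mathcal N,H$. If $\Theta$ is spread, take $w$ from Lemma \ref{l:w} with $\beta=1-\eta/2$. Then $w\le n$, and
\begin{equation}\label{e:big}
\E\,w(a,y)\ip{H(a)}{H(y)}\ge(1-o(1))\,\eps\sqrt{\frac{1-\eta/2}{1-\eta}}\ge(1+\eta/5)\eps.
\end{equation}
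This time obtain $p$ by applying $\mathcal N$ to $w$ in the first variable only.

\begin{lemma}\label{l:typ}
With probability $1-o(1)$, the following hold for all $m$ in question, all $f_0:\X_0\to\Hm$ and all $b,b'$. Here $a_i=D_bg_i$ and $y_j=D_{b'}g'_j$.
\begin{enumerate}
\item[(a)] Any two of the points $\hat a_i,\hat y_j$ have inner product at most $3\eps^{3/2}$ in absolute value.
\item[(b)] If $f_0$ extends to a $\delta$-RIP on $\X$, then it is extendable.
\item[(c)] If $f_0$ is extendable, the averages of $\mathcal E(g_i)$ and of $\mathcal E(g'_j)$ are at most $2\eps^{1/10}$. The average of $|\Pi S(a_i)|^2$ is within $\eps$ of its mean.
\item[(d)] If $f_0$ is extendable and $\Theta$ is spread, then
\[
\E_y\Big|\frac1M\sum_ip(a_i,y)S(a_i)-\E_a\,p(a,y)S(a)\Big|\le\eps^2.
\]
\item[(e)] Let $f_0$ be extendable, let $u_1,\dots,u_M\in\Hm$ be arbitrary, and put $\mathcal P=\{v\in\R^m:\max_i|\ip{u_i}v|\le\eps_1\}$. Then the average of $\dist(S(y_j),\mathcal P)$ is within $\eps$ of $\E_y\dist(S(y),\mathcal P)$.
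\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{e:orth}. There are $\exp(n^{o(1)})$ choices of $(m,f_0,b,b')$. For each of them the $a_i$ and $y_j$ are independent standard Gaussian vectors. Part (b) fails with probability at most $(1-\eps)^M$. Part (c) fails with probability at most $Ce^{-cM\eps^2}$, by Hoeffding's inequality.

The left side of (d) has mean at most $(\E p^2/M)^{1/2}\le n^{-\eta/8+o(1)}=o(\eps^2)$. Changing one $a_i$ changes it by at most $2/M$, because $\E_yp(a,y)\le1$. By McDiarmid's inequality, (d) fails with probability at most $e^{-cM\eps^4}$.

Part (e) fails for some $(u_i)$ with probability at most $2^{mM+1}e^{-2M'\eps^2}\le e^{-M'\eps^2}$. All these bounds survive the union over $(m,f_0,b,b')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix a sample as in Lemma \ref{l:typ}, and suppose that $f:\X\to\Hm$ is a $\delta$-RIP. By (b), its restriction to $\X_0$ is extendable. By (c) and Theorem \ref{t:rigid} we can choose $b,b'$ so that, with $u_i=f(\hat a_i)$,
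\begin{equation}\label{e:close}
\frac1M\sum_i|u_i-S(a_i)|^2\le2\eps^{1/10},\qquad\frac1{M'}\sum_j|f(\hat y_j)-S(y_j)|^2\le2\eps^{1/10}.
\end{equation}
By (a), Lemma \ref{l:alon} applies to the $u_i$. Together with \eqref{e:close} and (c), it gives $\E|\Pi S|^2\le C\ell^{-1/2}$. So $\Theta$ is spread, and \eqref{e:big} holds.

The errors in \eqref{e:close} are much larger than $\eps$. The rest of the proof shows that their effect on \eqref{e:big} is only $o(\eps)$.

Let $\mathcal P$ be the symmetric convex set in (e) defined by the $u_i$. By (a) it contains every $f(\hat y_j)$. Convexity of the distance function, (e) and \eqref{e:close} give
\begin{equation}\label{e:dist}
\E\dist(H(y),\mathcal P)\le\E\dist(S(y),\mathcal P)\le2\eps^{1/20}.
\end{equation}
Let $F(y)$ be the point of $\mathcal P$ nearest to $H(y)$. The nearest point map is an odd contraction. So $F$ is odd and $\ell^2m^{-1/2}$-Lipschitz, and $|F|\le1$.

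Put $\bar F(a)=\E_y\,p(a,y)F(y)$. Since $\E_yp(a,y)\le1$ and $0\in\mathcal P$, we have $\bar F(a)\in\mathcal P$. Each $w(a,\cdot)$ is either zero or a probability density bounded by $n$. Applying \eqref{e:ent} to $\ip vF$ for unit vectors $v$ gives
\[
|\E_y\,w(a,y)F(y)|\le\ell^2\sqrt{2\ln n/m}\le2\ell^2\eps.
\]
As $\bar F$ is an average of these vectors, $|\bar F|\le2\ell^2\eps$. We use in turn $\bar F\in\mathcal P$, then \eqref{e:close}, then (d), and then the self-adjointness of $\mathcal N$:
\begin{equation}\label{e:chain}
\begin{aligned}
\eps_1\ge\frac1M\sum_i\ip{u_i}{\bar F(a_i)}&\ge\frac1M\sum_i\ip{S(a_i)}{\bar F(a_i)}-C\ell^2\eps^{21/20}\\
&\ge\E\,p(a,y)\ip{S(a)}{F(y)}-o(\eps)\\
&=\E\,w(a,y)\ip{H(a)}{F(y)}-o(\eps).
\end{aligned}
\end{equation}

It remains to replace $F$ by $H$. The function $|H-F|=\dist(H,\mathcal P)$ is at most $1$ and is $\ell^2m^{-1/2}$-Lipschitz. By \eqref{e:dist}, it exceeds $3\eps^{1/20}$ with probability at most $\exp(-m\eps^{1/10}/2\ell^4)\le n^{-3}$. For every other $y$, the function $a\mapsto\ip{H(a)}{H(y)-F(y)}$ is centered and $3\eps^{1/20}\ell^2m^{-1/2}$-Lipschitz. It therefore exceeds $\eps/\ell$ with probability at most
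\[
\exp\Big(-\frac{m\eps^2}{18\,\ell^6\eps^{1/10}}\Big)\le n^{-3}.
\]
Since $0\le w\le n$ and $\E w\le1$, we conclude that
\[
\E\,w(a,y)\ip{H(a)}{H(y)-F(y)}\le\eps/\ell+2n^{-2}=o(\eps).
\]
With \eqref{e:chain} and \eqref{e:big}, this gives $\eps_1\ge(1+\eta/5-o(1))\eps$. But $\eps_1=(1+o(1))\eps$, a contradiction.
\end{proof}

\end{document}
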